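# Sharp Thresholds for Sparse Regression under Distributed Corruption, and the Optimality of Matching Pursuit

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many samples are needed to recover the support of a sparse regressor when an adversary may rewrite $n_1$ entries in every column of the data. This is the distributed corruption model of Chen, Caramanis and Mannor, who left converse results open. We take a Gaussian design, noise variance $\sigma^2$, and $k=p^{\kappa+o(1)}$ coefficients equal to $\pm1$. The one-step form of matching pursuit, which keeps the $k$ columns most correlated with the response, succeeds with $n_{\rm MP}=2(1+\sqrt\kappa)^2(k+\sigma^2)\log p$ samples. On clean data with low noise, exhaustive search needs a vanishing fraction of this number.

We show that *$20\log p$ corrupted entries per column remove that advantage entirely*. Below $n_{\rm MP}$ every estimator fails, whatever its running time, even without noise. Above $n_{\rm MP}$ a clipped form of matching pursuit succeeds. The order $\log p$ cannot be lowered. For $k=p^{o(1)}$ and low noise, the conjectured computational threshold $2k\log p$ of sparse regression thus becomes an information-theoretic threshold. We also find the sharp sample threshold for larger $n_1$, attain it in polynomial time, and show that it becomes infinite exactly at $n_1\sim n/(4\pi\sqrt{k+\sigma^2})$.

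## I. Introduction

The simplest way to find the support of a sparse regressor is to rank the covariates by their correlation with the response. This looks wasteful, because each relevant covariate is tested with the other $k-1$ treated as noise. The Lasso and exhaustive search try to cancel that interference, and on clean data the gain can be very large. Without noise, exhaustive search identifies a binary regressor from a single sample.

Chen, Caramanis and Mannor [1] showed that ranking has an advantage on dirty data. Their Robust Matching Pursuit (RoMP) ranks the columns by a trimmed inner product. For coefficients of unit size, it recovers the support when $n\gtrsim(k+\sigma^2)\log p$ and each column has
$$n_1\lesssim \frac{n}{\sqrt{k+\sigma^2}\,\log p}$$
corrupted entries. They also exhibited failures of convex programs and of a natural brute force algorithm, and they named converse results as a next step.

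This paper determines how far their two conditions can be improved, with exact constants. The condition on $n_1$ can be relaxed by a factor of order $\log p$ and no more. The condition on $n$ is the more surprising one. Long before the corruption is strong enough to disturb a single correlation, it makes interference cancellation useless for exact recovery.

The reason is that the $k$ relevant columns pool their budgets. With about $n/k$ changes in each, the adversary can touch every equation. It can then replace a relevant column by an irrelevant one and repair all $n$ equations using the other relevant columns. The only remaining evidence of the exchange is how the two exchanged columns relate to the response.

**Paper Contributions:**

1. We prove that if $n_1\ge20\log p$, no estimator recovers the support from $(1-\delta)n_{\rm MP}$ samples. The adversary never touches the response, and its output is statistically indistinguishable from clean data.
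2. We show that $\log p$ is the critical order. If $n_1=o(\log p)$ and $\sigma^2=o(k)$, then $o(k\log p)$ samples suffice.
3. For $n_1\sim\gamma n/\sqrt{k+\sigma^2}$, we prove that the sharp threshold is $n_{\rm MP}/R(\gamma)$, and we attain it in polynomial time. The function $R$ is the value of a variational problem on $\mathbb R^3$. It satisfies $R(0)=1$ and is positive exactly when $\gamma<1/(4\pi)$. If only the covariates are corrupted, $R$ has a closed form.

## II. Problem Setup

The authentic data are $Z=(X,y)$ with
$$y=X\beta^*+e .$$
The matrix $X\in\mathbb R^{n\times p}$ has i.i.d. $N(0,1)$ entries, and $e\sim N(0,\sigma^2I)$ is independent of $X$. The regressor $\beta^*\in\{0,\pm1\}^p$ has support $\Lambda^*$ of size $k$. The parameters $k,\sigma,n_1$ are known.

**Definition 1 (Distributed Corruption).** After seeing $\beta^*$ and $Z$, the adversary replaces up to $n_1$ entries of each column of $X$, and up to $n_1$ entries of $y$, by arbitrary values.

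**Definition 2 (Covariate Corruption).** The adversary acts as in Definition 1, but must leave $y$ unchanged.

Definition 1 is the model of [1] up to normalization. That paper has $n+n_1$ rows, $n_1/2$ changes per column, and entries scaled by $1/\sqrt n$.

Throughout, $p\to\infty$, $k\to\infty$, $k\le p/2$ and $\log k/\log p\to\kappa\in[0,1]$. The noise level $\sigma\ge0$ may depend on $p$ in any way. We write
$$V=k+\sigma^2,\qquad \rho=V^{-1/2},\qquad n_{\rm MP}=2(1+\sqrt\kappa)^2\,V\log p .$$
We write $[t]_\tau$ for $t$ clipped to $[-\tau,\tau]$, and w.h.p. means with probability tending to one.

**Goal:** An estimator *succeeds* on $Z$ if it returns $\Lambda^*$ on every admissible corruption of $Z$. Recovery is *possible* if some estimator succeeds w.h.p., uniformly over $\beta^*$. It is *impossible* if every estimator succeeds with probability $o(1)$ when $\beta^*$ is the indicator of a uniformly random $k$-set. We seek the boundary between the two.

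*Remark.* Our lower bounds use only Gaussian designs and binary regressors. They therefore apply to every larger class, including the sub-Gaussian class of [1]. For fixed $n_1$, having fewer rows cannot help, since an estimator may discard rows.

## III. Related Work

On clean data, Fletcher, Rangan and Goyal [2] showed that ranking by correlation succeeds with $(8+\delta)V\log(p-k)$ samples. The finer constant $(1+\sqrt\kappa)^2$ is familiar from work on marginal regression [3]. At low noise the Lasso needs about $2k\log p$ samples [4], whereas exhaustive search achieves approximate recovery with $o(k\log p)$ [5, 6]. The gap is conjectured to be computational, with evidence from the overlap gap property [5] and from low-degree polynomials [7]. Our lower bounds rest on no computational hypothesis.

When whole rows are corrupted, a constant fraction of outliers can be tolerated statistically [8], and robustness is believed to *create* a computational gap [9]. We find that distributed corruption removes one. An earlier example of an adversary moving an information-theoretic threshold is due to Moitra, Perry and Wein [10], for community detection.

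Liu, Park, Rekatsinas and Tzamos [11] studied coordinate-level corruption through couplings, for mean estimation. The closest work to ours is that of Diakonikolas, Diakonikolas, Kane, Lee and Pittas [12]. They determine, up to constant factors, the best $\ell_2$ error in $d$-dimensional regression with a corruption budget per column and *unlimited samples*. In particular, they show that nontrivial estimation ends at a corrupted fraction of order $1/\sqrt d$. Their bounds come from pairs of regressors that no amount of data can separate. In Theorem 1 below, more data would separate every pair of supports, so bounds of that kind cannot give it. Corollary 1 gives the exact constant for the counterpart of their $1/\sqrt d$ threshold in support recovery.

We borrow several techniques. The coupling in Lemma 2 is the hybrid coupling of [12, Lemmas 2.2 and 3.1], written for all noise levels. Lemma 1 is a soft covering argument in the style of channel resolvability [13], adapted to dependent columns. Clipping a likelihood ratio goes back to Huber [14], and estimation by pairwise tests to Le Cam and Birgé (see [15]). We obtain a strong converse by the blowing-up method [16].

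## IV. Failure of Every Estimator below $n_{\rm MP}$

**Theorem 1.** *Suppose $n/n_{\rm MP}\to\alpha\in(0,1)$ and $n_1\ge20\log p$. Let $\beta^*$ be the indicator of a uniformly random $k$-set. There is a randomized adversary for the covariate corruption model such that:*

1. *the law of the corrupted data is within $o(1)$, in total variation, of the law of the authentic data;*
2. *every estimator, deterministic or randomized, returns $\Lambda^*$ from the corrupted data with probability $o(1)$.*

The proof is in Section VIII. The corrupted fraction of each column is only $O(1/V)$. The data look like a clean sample whose support differs from $\Lambda^*$ in one index, so no diagnostic can detect the attack.

The theorem has two consequences when $\sigma^2=o(k)$. If $\kappa=0$, then $n_{\rm MP}\sim2k\log p$, and the whole conjecturally hard regime becomes impossible. If $\kappa>0$, then $n_{\rm MP}$ exceeds $2k\log p$ by the factor $(1+\sqrt\kappa)^2$, so no robust version of the Lasso can keep its clean sample threshold.

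## V. Exhaustive Search under Fewer Corruptions

The budget in Theorem 1 has the smallest possible order.

**Theorem 2.** *Suppose $\sigma^2=o(k)$. For every $a\in(0,1]$ there is $c>0$ such that recovery is possible under distributed corruption when $n=\lceil ak\log p\rceil$ and $n_1\le c\log p$.*

The estimator compares all pairs of candidate regressors and takes exponential time. By Theorems 1 and 2, the advantage of exhaustive search disappears within the window $n_1=\Theta(\log p)$.

## VI. Proposed Approach: Pairwise Matching Pursuit

Theorem 1 suggests comparing two columns using only those columns and the response. We call $\psi:\mathbb R^3\to\mathbb R$ a *score* if it is bounded, continuous, not identically zero, and antisymmetric:
$$\psi(x',x,u)=-\psi(x,x',u).$$

> **Algorithm 1 (Pairwise Matching Pursuit).**
>
> Input: observed $X,y$; parameters $k,\rho$; a score $\psi$.
>
> Say that $j$ *beats* $j'$ if there is a sign $s$ such that, for both signs $s'$,
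> $$\sum_{i=1}^n\psi(sX_{ij},\,s'X_{ij'},\,\rho y_i)>0 .$$
> Output: the $k$ columns with the most wins.

The algorithm uses $O(np^2)$ evaluations of $\psi$. An important special case is the *clipped score*
$$\psi_\tau(x,x',u)=[xu]_\tau-[x'u]_\tau .$$
With this score the algorithm keeps the $k$ largest values of $\big|\sum_i[\rho X_{ij}y_i]_\tau\big|$. This is RoMP with clipping in place of trimming, and it runs in time $O(np)$.

## VII. Performance Guarantees and Their Converse

### A. The sharp threshold

Let $w=(x,x',u)$ have the standard Gaussian law $\Phi$ on $\mathbb R^3$. For functions of $w$, the symbols $\mathbb E$, $\|\cdot\|_1$ and $\|\cdot\|_2$ refer to $\Phi$. For $r=1,2,3$, let $\operatorname{osc}_r\psi$ be the supremum of the change in $\psi$ when only its $r$th argument changes.

Given $\gamma\ge0$, put $\gamma_1=\gamma_2=\gamma$. Put $\gamma_3=\gamma$ under distributed corruption and $\gamma_3=0$ under covariate corruption. The *margin* of a score is its signal minus the largest possible bias:
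$$M_\gamma(\psi)=\mathbb E[\psi\,xu]-\sum_{r=1}^3\gamma_r\operatorname{osc}_r\psi .$$
Its worst random fluctuation over pairs of columns is measured by
$$N(\psi)=\inf\sum_{r=1}^3a_r\|g_r\|_2,\qquad (a_1,a_2,a_3)=\frac{(\sqrt\kappa,\;1,\;\sqrt{1+\kappa})}{1+\sqrt\kappa}.$$
The infimum is over decompositions $\psi=g_1(x,u)+g_2(x',u)+g_3(x,x',u)$ with $g_1,g_2$ bounded. Finally, let
$$R(\gamma)=\sup_{\psi\text{ a score}}\left(\frac{M_\gamma(\psi)_+}{N(\psi)}\right)^2 .$$

**Theorem 3.** *Suppose $n/n_{\rm MP}\to\alpha\in(0,\infty)$ and $n_1\sqrt V/n\to\gamma\in[0,\infty)$. In either corruption model:*

1. *If $\alpha R(\gamma)>1$, then Algorithm 1 succeeds w.h.p. for every fixed score with $\sqrt\alpha\,M_\gamma(\psi)>N(\psi)$.*
2. *If $\alpha R(\gamma)<1$ and $n_1\ge20\log p$, then recovery is impossible.*

The condition $n_1\ge 20\log p$ holds automatically for large $p$ when $\gamma>0$.

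### B. Evaluating the threshold

Let $\tau(\gamma)\in[0,\infty]$ be the smallest $\tau$ with $\mathbb E(|xu|-\tau)_+\le4\gamma$, and put
$$J(\gamma)=\mathbb E\min\{|xu|,\tau(\gamma)\}^2 .$$
Since $\mathbb E|xu|=2/\pi$, the function $J$ decreases continuously from $J(0)=1$ and vanishes exactly for $\gamma\ge1/(2\pi)$.

**Proposition 1.**

1. *Under covariate corruption, $R(\gamma)=J(\gamma)$.*
2. *Under distributed corruption, $J(2\gamma)\le R(\gamma)\le J(3\gamma/2)$. Moreover, there is $\gamma_0<1/(4\pi)$ such that $R(\gamma)=J(2\gamma)$ for all $\gamma\ge\gamma_0$.*

*In both parts, clipped scores give the lower bound on $R$.*

**Corollary 1.** *Suppose $n/n_{\rm MP}\to\infty$ and $n_1\sqrt V/n\to\gamma$. Recovery is possible if $\gamma<\gamma^*$ and impossible if $\gamma>\gamma^*$. Here $\gamma^*=1/(4\pi)$ under distributed corruption, and $\gamma^*=1/(2\pi)$ under covariate corruption.*

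We note three consequences.

1. Throughout the range $20\log p\le n_1=o(n/\sqrt V)$, the threshold is $n_{\rm MP}$ in both models, and clipped matching pursuit attains it.
2. Under covariate corruption, clipped matching pursuit remains optimal for every $\gamma$. Under distributed corruption it is also optimal near the breakdown point.
3. Once $n_1\ge20\log p$, exact recovery has no statistical-computational gap, even in the leading constant.

## VIII. Proofs

### A. Notation and two lemmas

For a function $g$ on $\mathbb R^3$, write $g^\top(x,x',u)=g(x',x,u)$. We use the same notation for laws. Let $\mathbb E_r$ integrate out the $r$th argument against $N(0,1)$. Define
$$\Pi_1g=\mathbb E[g\mid x,u],\qquad\Pi_2g=\mathbb E[g\mid x',u],\qquad\Pi_3g=g,$$
$$\mathcal H=\{h\in L^2(\Phi):\ \mathbb E[h\mid u]=0,\ \ \|\Pi_rh\|_2\le a_r\text{ for }r=1,2,3\}.$$
For bounded antisymmetric $\psi$,
$$N(\psi)=\max_{h\in\mathcal H}\mathbb E[\psi h].\tag{1}$$
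Indeed, $N$ is a continuous seminorm on $L^2(\Phi)$. The linear functionals it dominates are the $h$ with $\|\Pi_rh\|_2\le a_r$ for all $r$. The Hahn–Banach theorem gives (1) with the maximum over these $h$. Subtracting $\mathbb E[h\mid u]$ preserves the constraints, and it preserves the value because $\mathbb E[\psi\mid u]=0$.

Note that $a_1+a_2=1$ and $a_1^2+a_2^2=a_3^2$. Put $K_1=k$, $K_2=p-k$ and $K_3=k(p-k)$. If $n/n_{\rm MP}\to\alpha\in(0,\infty]$, then
$$n\rho^2\to\infty,\qquad \frac{2\log K_r}{n\rho^2}\to\frac{a_r^2}{\alpha}.\tag{2}$$

Let $\mathbb P_\Lambda$ be the law of the authentic data when $\beta^*$ is the indicator of $\Lambda$. For $j\in\Lambda$ and $j'\notin\Lambda$, let $P$ be the law of $(X_{ij},X_{ij'},\rho y_i)$. Its coordinates are standard Gaussian, $x$ and $u$ have correlation $\rho$, and $x'$ is independent of both. By Mehler's formula,
$$dP/d\Phi=1+\rho\,xu+O(\rho^2)\quad\text{in }L^2(\Phi).\tag{3}$$

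A *tilt* is a positive function $\ell$ on $\mathbb R^3$ with $\mathbb E_P[\ell\mid u]=1$. Given a tilt, define
$$Q=\ell P,\qquad L_{jj'}=\prod_{i=1}^n\ell(X_{ij},X_{ij'},\rho y_i),\qquad\mathbb Q_{\Lambda,j,j'}=L_{jj'}\,\mathbb P_\Lambda .$$
Under $\mathbb Q_{\Lambda,j,j'}$ the rows are i.i.d. and the triple has law $Q$. The rest of each row has its authentic conditional law given the triple.

The first lemma says that a tilted pair of columns can be hidden among the others.

**Lemma 1.** *Let $n/n_{\rm MP}\to\alpha\in(0,\infty)$, and let $\ell=1+\rho h_\rho$ be tilts. Assume that $|h_\rho(w)|\le Ce^{|w|^2/100}$ and that $h_\rho\to h$ almost everywhere, where $h\in b\mathcal H$ and $\alpha b^2<1$. If $\kappa=0$, assume also that $\Pi_1h_\rho=0$. Then:*

*(a) the average of $\mathbb Q_{\Lambda,j,j'}$ over $j\in\Lambda$ and $j'\notin\Lambda$ is within $o(1)$ of $\mathbb P_\Lambda$ in total variation;*

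*(b) $L_{jj'}/K_3\to0$ in probability under $\mathbb Q_{\Lambda,j,j'}$.*

The second lemma bounds the cost of repairing the equations after two columns exchange roles.

**Lemma 2.** *Let $|T|=k-1$, let $j\ne j'$ lie outside $T$, and put $\Lambda=T\cup\{j\}$ and $\Lambda'=T\cup\{j'\}$. Let $(W,W')$ be a coupling of $Q$ and $Q^\top$, and put*
$$\Delta=(W_3/\rho-W_1)-(W_3'/\rho-W_2').$$
*There is a coupling $(Z,Z')$ of $\mathbb Q_{\Lambda,j,j'}$ and $\mathbb Q_{\Lambda',j',j}$, with i.i.d. rows, such that in each row:*

- *the two triples $(X_{ij},X_{ij'},\rho y_i)$ are distributed as $(W,W')$;*
- *the covariates outside $\Lambda\cup\Lambda'$ agree;*
- *each covariate in $T$ differs with probability at most $(1+\mathbb E|\Delta|/\sqrt\pi)/(V-2)$.*

Both lemmas are proved in the appendix. We combine them in the *exchange experiment*: choose $(T,j,j')$ uniformly at random, and then draw $(Z,Z')$ as in Lemma 2. When Lemma 1 applies, each of $(\Lambda,Z)$ and $(\Lambda',Z')$ is within $o(1)$ in total variation of a uniform support together with its authentic data.

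### B. Proof of Theorem 1

Define $Q$ as follows. Let $u\sim N(0,1)$, and given $u$ let $x,x'$ be independent $N(a_2\rho u,1-\rho^2)$ variables. Then $Q=Q^\top$. The Gaussian densities give
$$\log\ell=\rho h+O\big(\rho^2(1+|w|^2)\big),\qquad h=-a_1xu+a_2x'u\in\mathcal H .$$
If $\kappa=0$, then $a_2=1$, so $(x,u)$ has the same law under $P$ and $Q$. This gives $\Pi_1h_\rho=0$. Hence Lemma 1 applies with $b=1$.

Run the exchange experiment with $W'=W$. Then $Z$ and $Z'$ differ only in the columns of $T$, and $\mathbb E|\Delta|=\mathbb E_Q|x'-x|\le2/\sqrt\pi$. For large $p$ we have $n\le8V\log p$. The number of differences in a column is therefore binomial, with mean at most
$$\frac{n(1+2/\pi)}{V-2}\le13.2\log p .$$
Since $20\log(20/13.2)-6.8>3/2$, the Chernoff bound shows that this number exceeds $20\log p$ with probability at most $p^{-3/2}$. So w.h.p. $Z'$ is an admissible corruption of $Z$.

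Given the true support and the authentic data, the adversary samples $Z'$ from its conditional law given $(\Lambda,Z)$ in the experiment. It outputs $Z'$ if this is admissible, and $Z$ otherwise. By Lemma 1(a), the joint law of the true support and the output is within $o(1)$ of the law of $(\Lambda,Z')$ in the experiment. Applying Lemma 1(a) to $Z'$ proves part 1.

For part 2, fix an estimator and condition on $\Lambda'$. Let $A_{j'j}$ be the event that the estimator returns $(\Lambda'\setminus\{j'\})\cup\{j\}$. These $K_3$ events are disjoint. For every $\theta>0$, the probability of returning $\Lambda$ from $Z'$ is
$$\frac1{K_3}\sum_{j',j}\mathbb Q_{\Lambda',j',j}(A_{j'j})\le\theta\sum_{j',j}\mathbb P_{\Lambda'}(A_{j'j})+\max_{j',j}\mathbb Q_{\Lambda',j',j}(L_{j'j}>\theta K_3)\le\theta+o(1).$$
The last step uses Lemma 1(b). Since $\theta$ is arbitrary, the proof is complete. $\square$

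### C. Proof of Theorem 2

Put $s=\sqrt{ak}/70$. Choose a constant $A$ with $k\,\mathbb E(x-[x]_A)^2\le s^2/16$, and set $c=a/(30(4+2A))$. There are at most $(2p)^k=e^{O(n)}$ candidate regressors. Let $x_i$ denote the $i$th row of $X$.

*First stage.* Keep a candidate if at least half of its observed residuals have absolute value at most $2\sigma$. The adversary affects at most $(k+1)n_1\le n/4$ residuals of any candidate, so $\beta^*$ is kept w.h.p.

Consider a candidate that differs from $\beta^*$ in more than $s^2$ positions. Each of its authentic residuals has absolute value at most $2\sigma$ with probability at most $2\sigma/s=o(1)$. It can be kept only if at least $n/4$ of them do. This has probability at most $2^n(2\sigma/s)^{n/4}=e^{-\omega(n)}$. Hence w.h.p. all such candidates are discarded.

*Second stage.* For two remaining candidates $\beta,\beta'$, define
$$\Gamma(\beta,\beta')=\sum_i\operatorname{sgn}\langle x_i,\beta-\beta'\rangle\,[z_i/s]_1,$$
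$$z_i=y_i-\sum_{j:\beta_j=\beta'_j}\beta_j[X_{ij}]_A-\sum_{j:\beta_j\ne\beta'_j}\frac{\beta_j+\beta_j'}2X_{ij}.$$
Output the support of the candidate $\beta$ with $\Gamma(\beta,\beta')>0$ for all other remaining $\beta'$. By antisymmetry there is at most one such candidate.

Let $\beta=\beta^*$, and let $\beta'$ differ from it in $d\le s^2$ positions. On authentic data, $z_i=D/2+\xi$, where $D=\langle x_i,\beta-\beta'\rangle$ is Gaussian with variance at least $d$. The variable $\xi$ is symmetric and independent of $D$. Its variance is at most $\sigma^2+s^2/16\le s^2/8$ for large $p$.

The function $t\mapsto\mathbb E[(t+\xi)/s]_1$ is odd and nondecreasing. By Chebyshev's inequality, its derivative is at least $1/(2s)$ for $|t|\le s/2$. Each term of $\Gamma$ therefore has mean at least
$$\frac{\mathbb E\min\{|D|,s\}}{4s}\ge\frac{\sqrt d}{14s}.$$
By Hoeffding's inequality, the authentic value of $\Gamma$ falls below $n\sqrt d/(28s)$ with probability at most $\exp(-nd/(1568s^2))\le p^{-3d}$. There are at most $(2p)^d$ choices of $\beta'$ for each $d$, so w.h.p. this never happens.

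Corruption of $y$ and of the $d$ differing columns changes $\Gamma$ by at most $2(d+1)n_1$. Corruption of the other columns changes it by at most $2Akn_1/s$. Since $d\le s^2\le k$, the total change is at most
$$(4+2A)\,kn_1\sqrt d/s\le n\sqrt d/(30s).$$
Hence $\beta^*$ wins all its comparisons. $\square$

### D. Proof of Proposition 1

Write $c=[xu]_\tau$ and $v=xu-c$, so that $\psi_\tau=c-c^\top$.

*Lower bounds.* We have $N(\psi_\tau)\le(a_1+a_2)\|c\|_2=\|c\|_2$. The three oscillations of $\psi_\tau$ are $2\tau$, $2\tau$ and $4\tau$. Hence
$$M_\gamma(\psi_\tau)=\|c\|_2^2+\tau\|v\|_1-4\tau(\gamma+\gamma_3).$$
Taking $\tau=\tau(\gamma+\gamma_3)$ gives $R(\gamma)\ge J(\gamma+\gamma_3)$. If $\gamma=0$ we let $\tau\to\infty$ instead, and if $\tau(\gamma+\gamma_3)=0$ the bound is trivial.

*Upper bounds.* Suppose that
$$v-v^\top=f_1+f_2+f_3,\qquad\mathbb E_rf_r=0,\qquad\|f_r\|_1\le4\gamma_r.\tag{4}$$
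For any score, $\mathbb E[\psi f_r]\le\frac12\|f_r\|_1\operatorname{osc}_r\psi$. Therefore
$$\mathbb E[\psi v]=\tfrac12\mathbb E[\psi(v-v^\top)]\le\sum_r\gamma_r\operatorname{osc}_r\psi .$$
Since $a_1c-a_2c^\top\in\|c\|_2\mathcal H$, formula (1) gives
$$M_\gamma(\psi)\le\mathbb E[\psi c]=\mathbb E[\psi(a_1c-a_2c^\top)]\le\|c\|_2N(\psi).$$
Thus (4) implies $R(\gamma)\le\|c\|_2^2$. In each decomposition below, $f_r$ is odd in its $r$th argument, so $\mathbb E_rf_r=0$.

Under covariate corruption, take $(f_1,f_2,f_3)=(v,-v^\top,0)$ and $\tau=\tau(\gamma)$. Under distributed corruption, take $\big(\frac23v,-\frac23v^\top,\frac13(v-v^\top)\big)$ and $\tau=\tau(3\gamma/2)$.

For the last assertion, take $\tau=\tau(2\gamma)$. Put $m=\min\{|v|,|v^\top|\}$ and $\theta=\|v\|_1/(2\mathbb Em)$, and let
$$f_1=v-\theta m\operatorname{sgn}v,\qquad f_2=-f_1^\top,\qquad f_3=\theta m\,(\operatorname{sgn}v-\operatorname{sgn}v^\top).$$
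If $\theta\le1$, then $\|f_1\|_1=\|f_2\|_1=\|v\|_1-\theta\,\mathbb Em$ and $\|f_3\|_1=\theta\,\mathbb Em$. All three norms equal $\|v\|_1/2\le4\gamma$, so (4) holds.

It remains to check that $\theta\le1$. The identity $2\max\{|x|,|x'|\}=|x+x'|+|x-x'|$ gives $\mathbb E\min\{|x|,|x'|\}=(2-\sqrt2)\,\mathbb E|x|$. So $\theta=(2+\sqrt2)/4<1$ at $\tau=0$. By continuity $\theta\le1$ for all small $\tau$, that is, for all $\gamma$ above some $\gamma_0<1/(4\pi)$. $\square$

### E. Proof of Theorem 3, part 1

Choose a decomposition $\psi=g_1+g_2+g_3$ into bounded functions, and $\eta>0$, such that
$$M_\gamma(\psi)>\alpha^{-1/2}\sum_ra_r\|g_r\|_2+3\eta .$$
Let $j\in\Lambda^*$, $j'\notin\Lambda^*$ and $s'=\pm1$. The authentic triples $(\beta_j^*X_{ij},s'X_{ij'},\rho y_i)$ are i.i.d. with law $P$. Since $\mathbb E\psi=0$, formula (3) shows that the sum of $\psi$ over the rows has mean $n\rho(\mathbb E[\psi\,xu]+o(1))$.

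As $(j,j',s')$ varies, the function $g_r$ gives rise to at most $2K_r$ different sums. By Bernstein's inequality and (2), each falls below its mean by more than $n\rho(\alpha^{-1/2}a_r\|g_r\|_2+\eta)$ with probability at most
$$\exp\left(-\frac{n\rho^2\,(\alpha^{-1/2}a_r\|g_r\|_2+\eta)^2}{2\|g_r\|_2^2+o(1)}\right)=o(1/K_r).$$
Any admissible corruption changes the sum of $\psi$ by at most $n\rho\big(\sum_r\gamma_r\operatorname{osc}_r\psi+o(1)\big)$.

So w.h.p., under every corruption, each $j\in\Lambda^*$ beats each $j'\notin\Lambda^*$. By antisymmetry, two columns cannot beat each other. The relevant columns thus have at least $p-k$ wins, and the others have at most $p-k-1$. $\square$

### F. Proof of Theorem 3, part 2

Since $R(0)=1$, the case $\gamma=0$ follows from Theorem 1. Let $\gamma>0$. The function $\sqrt R$ is a bounded supremum of affine functions, so it is continuous at $\gamma$. Choose $t\in(0,1)$ and $b$ with
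$$\sqrt{R(t\gamma)}<b<\alpha^{-1/2}.$$

*Step 1: choosing the tilt.* Let $\mathcal C\subset L^1(\Phi)$ be the convex set of functions $h^\top-h+f_1+f_2+f_3$ with
$$h\in b\mathcal H,\qquad\mathbb E_rf_r=0,\qquad\|f_r\|_1\le4t\gamma_r.\tag{5}$$
We claim that $(x-x')u$ lies in the closure of $\mathcal C$.

If not, some $\psi\in L^\infty$ strictly separates it from $\mathcal C$. Both are invariant under $g\mapsto-g^\top$, so we may take $\psi$ antisymmetric. For $\psi\in L^\infty$, read $\operatorname{osc}_r\psi$ as twice the $L^\infty$ distance from $\psi$ to the functions that do not depend on the $r$th argument. This agrees with the earlier definition for continuous $\psi$.

By $L^1$–$L^\infty$ duality, the supremum of $\mathbb E[\psi f_r]$ under (5) is $2t\gamma_r\operatorname{osc}_r\psi$. By (1), the separation inequality then reads
$$M_{t\gamma}(\psi)>bN(\psi).$$
Convolve $\psi$ with a narrow isotropic Gaussian kernel. This preserves antisymmetry, increases no oscillation, and changes $\psi$ arbitrarily little in $L^2(\Phi)$. We obtain a score satisfying the same strict inequality. This contradicts the choice of $b$ and proves the claim.

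Bounded functions are dense in each of the sets in (5). To see this, truncate, recentre, and shrink slightly. When $\kappa=0$, we recentre $h$ by subtracting $\Pi_1h$. Hence there are bounded $h,f_1,f_2,f_3$ satisfying (5) and
$$\Big\|(x-x')u+h-h^\top-\sum_rf_r\Big\|_1\le(1-t)\gamma.\tag{6}$$
Take $\ell=1+\rho\,(h-\mathbb E_P[h\mid u])$. For large $p$ this is a tilt, and it satisfies the hypotheses of Lemma 1. By (3), the density $q=dQ/d\Phi$ satisfies
$$q=1+\rho(xu+h)+o(\rho)\quad\text{in }L^1(\Phi).\tag{7}$$

*Step 2: coupling $Q$ and $Q^\top$.* Draw $W\sim Q$. Select at most one index, choosing $r$ with probability $\rho f_r^+(W)$. If $r$ is selected, resample $W_r$ from the density proportional to $f_r^-$ relative to $N(0,1)$, holding the other coordinates fixed. Since $\mathbb E_rf_r^+=\mathbb E_rf_r^-$, the result has density
$$q-\rho\sum_rf_r^+q+\rho\sum_rf_r^-\,\frac{\mathbb E_r[f_r^+q]}{\mathbb E_r[f_r^+]},$$
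with the convention $0/0=0$. In $L^1$, this differs from $q-\rho\sum_rf_r$ by at most $2\rho\sum_r\|f_r\|_\infty\|q-1\|_1=O(\rho^2)$.

By (6) and (7), the resulting law is within $\big((1-t)\gamma/2+o(1)\big)\rho$ of $Q^\top$ in total variation. A maximal coupling now produces $W'\sim Q^\top$. Since $\mathbb Ef_r^+\le2t\gamma$,
$$\Pr(W_r\ne W_r')\le\Big(2t+\frac{1-t}2+o(1)\Big)\gamma\rho\qquad(r=1,2,3).\tag{8}$$
Under covariate corruption $f_3=0$, so the law of $u$ is unchanged. In that case we apply the maximal coupling conditionally on $u$, which gives $W_3=W_3'$ always.

Run the exchange experiment with this coupling. By Cauchy–Schwarz, $\mathbb E|W_3-W_3'|=O(\sqrt\rho)$, so $\mathbb E|\Delta|=O(\rho^{-1/2})$. Each entry in the columns of $T$ therefore differs with probability $O(\rho^{3/2})=o(\rho)$.

We have $2t+(1-t)/2<1+t$, $n_1\sim\gamma n\rho$ and $n\rho/\log p\to\infty$. By (8), the Chernoff bound and a union bound, w.h.p.
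$$Z\text{ and }Z'\text{ differ in at most }(1+t)n_1\text{ entries of each column of }X\text{ and of }y.\tag{9}$$

*Step 3: no estimator succeeds.* Fix an estimator. Let $G_\Lambda$ be the set of data sets all of whose admissible corruptions it maps to $\Lambda$. Suppose that, along a subsequence, the average of $\mathbb P_\Lambda(G_\Lambda)$ exceeds $2\delta$ for some $\delta>0$. By inner regularity we may replace each $G_\Lambda$ by a compact subset.

Let $Y=y$ under covariate corruption, and let $Y$ be a constant under distributed corruption. Call $(\Lambda,Y)$ *good* if $\mathbb P_\Lambda(G_\Lambda\mid Y)\ge\delta$. This has probability at least $\delta$.

Let $G_\Lambda^+$ consist of the data sets that can be moved into $G_\Lambda$ by changing at most $n_2=(1-t)n_1/2$ rows while keeping $Y$. We use Talagrand's inequality [17, Proposition 2.1.1]. It states that, for a product measure $\mu$ with $n$ factors, the points at Hamming distance at least $d$ from a set $G$ have measure at most $e^{-d^2/n}/\mu(G)$. The rows are independent given $Y$, so for good $(\Lambda,Y)$,
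$$\mathbb P_\Lambda(Z\notin G_\Lambda^+\mid Y)\le\delta^{-1}e^{-n_2^2/n}=o(1).$$
Here we used $n_2^2/n\asymp n\rho^2\to\infty$. By Lemma 1(a), the event that $(\Lambda,Y)$ is good but $Z\notin G_\Lambda^+$ also has probability $o(1)$ in the exchange experiment. The same holds for $(\Lambda',Z')$.

In that experiment, $Y$ is shared by $Z$ and $Z'$, has its authentic law, and is independent of $(T,j,j')$. Given $(T,Y)$, the indices $j,j'$ are drawn without replacement from $p-k+1$ possibilities. By Jensen's inequality, $(\Lambda,Y)$ and $(\Lambda',Y)$ are both good with probability at least $\delta^2-o(1)$.

With positive probability, then, (9) holds, $Z\in G_\Lambda^+$ and $Z'\in G_{\Lambda'}^+$. This yields an element of $G_\Lambda$ and an element of $G_{\Lambda'}$ with the same $Y$. They differ in at most $(1+t)n_1+2n_2=2n_1$ entries of each column of $X$ and of $y$. In each column, take half of the differing entries from one and the rest from the other. The result is an admissible corruption of both, so the estimator maps it to both $\Lambda$ and $\Lambda'$. This is a contradiction. $\square$

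### G. Proof of Corollary 1

If $\gamma<\gamma^*$, then a clipped score has positive margin by Proposition 1. The argument of Section VIII-E applies with $\alpha=\infty$.

If $\gamma>\gamma^*$, put $t=\gamma^*/\gamma$. With $\tau=0$, the first and third decompositions of Section VIII-D write $(x-x')u=f_1+f_2+f_3$ subject to (5), in the covariate and distributed models respectively. After truncation, (6) holds with $h=0$. Then $\ell=1$, so the conclusion of Lemma 1(a) holds trivially for every $n$. Steps 2 and 3 apply unchanged. $\square$

## IX. Conclusion

A logarithmic number of corrupted entries per column makes ranking by correlation exactly optimal for support recovery. From that budget up to the breakdown point, the sharp sample threshold is attained by a rule that looks only at two columns and the response at a time.

Three questions remain open. We have not located the threshold inside the window $n_1=\Theta(\log p)$ below $20\log p$. When the response is corrupted and $0<\gamma<\gamma_0$, we have a variational formula and explicit bounds for $R$, but no closed form. Finally, our adversaries exchange a single index, so our converses concern exact recovery and do not settle the threshold for recovering most of the support.

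## Appendix A. Proof of Lemma 1

Let $L=K_3^{-1}\sum_{m\in\Lambda,\,m'\notin\Lambda}L_{mm'}$. Fix a pair $(j,j')$ and write $\mathbb Q=\mathbb Q_{\Lambda,j,j'}$. Let $\mathcal G$ be the $\sigma$-field generated by the triples $w_i=(X_{ij},X_{ij'},\rho y_i)$.

The function $\phi(z)=(z-1)/(z+1)$ is bounded, increasing and concave on $[0,\infty)$. By Cauchy–Schwarz, symmetry among the pairs, and Jensen's inequality,
$$d_{\rm TV}(L\mathbb P_\Lambda,\mathbb P_\Lambda)^2\le\frac12\,\mathbb E_{\mathbb P_\Lambda}\frac{(L-1)^2}{L+1}=\mathbb E_{\mathbb P_\Lambda}[L\phi(L)]=\mathbb E_{\mathbb Q}\,\phi(L)\le\mathbb E_{\mathbb Q}\,\phi\big(\mathbb E_{\mathbb Q}[L\mid\mathcal G]\big).$$
For (a), it therefore suffices to show that $\mathbb E_{\mathbb Q}[L\mid\mathcal G]\le1+o_{\mathbb Q}(1)$.

Take $m\in\Lambda\setminus\{j\}$ and $m'\notin\Lambda\cup\{j'\}$. Let $\bar L_0,\bar L_1,\bar L_2,\bar L_3$ be the conditional expectations given $\mathcal G$ of $L_{mm'},L_{jm'},L_{mj'},L_{jj'}$, in that order. They are the same under $\mathbb Q$ and $\mathbb P_\Lambda$. Counting pairs gives
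$$\mathbb E_{\mathbb Q}[L\mid\mathcal G]\le\bar L_0+\sum_{r=1}^3\bar L_r/K_r.\tag{10}$$

Given $\mathcal G$, the rows are independent. In a row with triple $(x,x',u)$, the entries in columns $m$ and $m'$ are independent, with laws
$$\nu_{x,u}=N\Big(\frac{\rho u-\rho^2x}{1-\rho^2},\ 1-\frac1{V-1}\Big)\quad\text{and}\quad N(0,1).$$
Hence $\bar L_r=\prod_i(1+\rho g_r(w_i))$, where
$$g_3=h_\rho,\qquad g_1=\Pi_1h_\rho,\qquad g_2=\int h_\rho(z,x',u)\,\nu_{x,u}(dz),\qquad g_0=\int g_1(z,u)\,\nu_{x,u}(dz).$$
Each $g_r$ has mean zero under $P$, by the tower property. Gaussian integration gives $|g_r|\le C'e^{|w|^2/50}$ for small $\rho$. By dominated convergence, $g_r\to\Pi_rh$ almost everywhere for $r=1,2,3$. For $\rho\le1/2$, the Lebesgue density of $P$ is at most a constant times $e^{-|w|^2/3}$. This justifies the limits and moment bounds below.

*The terms $r=1,2,3$.* For $z>-1$ we have $\log(1+z)\le z-z^2/2+z^3/3$. With $z=\rho g_r$, the right side has variance $O(\rho^2)$ under $Q$. Its mean under $Q$ is
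$$\rho^2\Big(\mathbb E_P[g_rh_\rho]-\tfrac12\mathbb E_P[g_r^2]\Big)+O(\rho^3)=\frac{\rho^2}2\big(\|\Pi_rh\|_2^2+o(1)\big),$$
because $\Pi_r$ is an orthogonal projection. Since $n\rho^2\to\infty$, Chebyshev's inequality gives
$$\log\bar L_r\le\frac{n\rho^2}2\big(b^2a_r^2+o_{\mathbb Q}(1)\big).$$
By (2) and $b^2<1/\alpha$, it follows that $\bar L_r/K_r\to0$ in probability whenever $a_r>0$. The case $r=3$ is assertion (b). The only case with $a_r=0$ is $r=1$ and $\kappa=0$. There $g_1=0$ by hypothesis, so $\bar L_1/K_1=1/k\to0$.

*The term $r=0$.* If $\kappa=0$, then $g_0=0$ and $\bar L_0=1$. Suppose $\kappa>0$. Since $\mathbb E_P[\ell\mid u]=1$, the function $g_1(\cdot,u)$ integrates to zero against $N(\rho u,1-\rho^2)$. The mean and variance of $\nu_{x,u}$ differ from those of this law by $O(\rho^2|w|)$ and $O(\rho^4)$. Differentiating the Gaussian density along the segment between the two parameter pairs gives
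$$|g_0|\le C''\rho^2e^{|w|^2/50}.$$
So under $Q$, the variable $\rho g_0$ has mean $\rho^2\mathbb E_P[g_0h_\rho]=O(\rho^4)$ and variance $O(\rho^6)$. Because $\kappa>0$, we have $n\rho^4=O((\log p)/k)\to0$. Therefore
$$\log\bar L_0\le\rho\sum_ig_0(w_i)=o_{\mathbb Q}(1).$$
Substituting these bounds into (10) proves (a). $\square$

## Appendix B. Proof of Lemma 2

It suffices to couple one row. Draw the two triples as $(W,W')$, and use the same Gaussian values outside $\Lambda\cup\Lambda'$. The covariates in $T$ must then have conditional laws $\mu_z$ and $\mu_{z'}$, where $z=W_3/\rho-W_1$, $z'=W_3'/\rho-W_2'$, and
$$\mu_z=N\Big(\frac{z}{V-1}\mathbf 1,\ I-\frac{\mathbf 1\mathbf 1^\top}{V-1}\Big).$$
This is the law of $k-1$ authentic covariates, given that their sum plus the noise equals $z$. We couple $\mu_z$ and $\mu_{z'}$ as in [12].

If $\sigma\ge1$, use all $d=k-1$ coordinates. If $\sigma<1$, set aside one coordinate chosen uniformly at random, and use the other $d=k-2$. In both cases $V-1-d\ge1$. The marginal on the $d$ coordinates has precision matrix $I+\mathbf 1\mathbf 1^\top/(V-1-d)$, whose diagonal entries are at most $2$.

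Move the mean of this marginal from $z\mathbf 1/(V-1)$ to $z'\mathbf 1/(V-1)$, one coordinate at a time. Two consecutive laws have means at Mahalanobis distance at most $\sqrt2\,|\Delta|/(V-1)$. Their total variation distance is therefore at most $|\Delta|/(\sqrt\pi\,(V-1))$. They also have the same marginal on the other $d-1$ coordinates. A maximal coupling conditional on those coordinates thus changes only the coordinate being moved, with at most this probability. Compose these $d$ couplings.

If a coordinate was set aside, draw it in each data set from its conditional law given the others. A given coordinate is set aside with probability $1/(k-1)$, which is at most $1/(V-2)$ when $\sigma<1$. Each coordinate therefore differs with conditional probability at most $(1+|\Delta|/\sqrt\pi)/(V-2)$. Averaging over $(W,W')$ completes the proof. $\square$
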